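# Federated Averaging with Online Hyperparameters: Exact Round Complexity and a Provable Gain over Constant Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much Federated Averaging (FedAvg) can gain on smooth non-convex problems by changing its client learning rate, number of local steps and batch size during training. Kan (2022) gave a convergence bound for varying hyperparameters that matches the rate of tuned constants. We improve each of its three terms, under weaker assumptions and for the last iterate. Let $L$ be the smoothness constant and let $\rho\le L$ bound the negative curvature of the client losses. The noise term decreases by a factor $(L/\rho)^{1/2}$, and both drift terms decrease by a factor $(L/\rho)^{1/3}$. Our method, BALLAST (Block-Annealed Local Learning with A Shrinking Tolerance), leaves the FedAvg update unchanged and can be placed on top of any online tuning rule. For every $\rho>0$ and all sufficiently small target errors, we prove that the resulting number of rounds is optimal up to a universal constant. The lower bound covers all schedules of the three hyperparameters with learning rates at most $1/L$, even those chosen in hindsight. We also prove that constant hyperparameters obtain none of this gain.

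## 1 Introduction

Federated learning trains a shared model on data that stays with many clients, and communication is usually its main cost. The standard algorithm, FedAvg (McMahan et al., 2017), is sensitive to its learning rate, number of local steps and batch size. Trial runs consume communication, so it is attractive to adjust these values within a single run.

Kan (2022) proposed FATHOM for this purpose and reported that it outperforms well-tuned constants in experiments. The main theorem of that paper (Theorem 3) concerns $m$ clients, $T$ rounds and an average of $\overline K$ local steps per round. Let $D$ be the initial objective gap, $\sigma^2$ the gradient variance and $G$ a bound on client gradients. With $L$ and $D$ made explicit and the schedule-dependent factors treated as constants, it reads

$$
\min_{t}\mathbb E\|\nabla f(x_t)\|^2=O\left(\sqrt{\frac{LD(\sigma^2+G^2)}{m\overline KT}}+\sqrt[3]{\frac{L^2D^2\sigma^2}{\overline KT^2}}+\sqrt[3]{\frac{L^2D^2G^2}{T^2}}\right).\tag{1}
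$$

Constant hyperparameters already attain (1). The theorem therefore leaves open whether changing them can give a better guarantee.

The answer depends on the *lower* curvature. Suppose the curvature of each client loss lies in $[-\rho,L]$. This is no restriction, since $\rho=L$ is always valid, but $\rho$ can be much smaller. For a convex loss composed with a smooth model, for example, the Gauss–Newton part of the Hessian contributes to $L$ and not to $\rho$. Let $\zeta\le G$ bound the dissimilarity of client gradients. For $\rho>0$ and $T$ beyond an explicit threshold, we obtain

$$
\mathbb E\|\nabla f(x_{T+1})\|^2=O(\mathcal R_T),\qquad
\mathcal R_T=\sqrt{\frac{\rho D\sigma^2}{m\overline KT}}+\sqrt[3]{\frac{\rho LD^2\sigma^2}{\overline KT^2}}+\sqrt[3]{\frac{\rho LD^2\zeta^2}{T^2}}+\Big(\rho+\frac L{\overline K}\Big)\frac DT.\tag{2}
$$

We first review related work, then describe the method and state the bounds. All proofs are in the appendix. We make three contributions.

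- We prove a last-iterate guarantee that allows the hyperparameters to depend on the observed gradients (Theorem 1). It gives (2), and a sharper bound when heterogeneity is mild (Theorem 2).
- We prove a matching lower bound for jointly varying learning rates, local steps and batch sizes, over the whole range of $\rho$ (Theorem 3).
- We prove that constant hyperparameters must pay for $L$ where a schedule pays for $\rho$ (Theorem 4). The gap is polynomial in $L/\rho$.

## 2 Related Work and Justifications for BALLAST

The benchmark non-convex rate for FedAvg is that of Koloskova et al. (2020), which has the form (2) with $\rho=L$; see also Karimireddy et al. (2020). Replacing $G$ by $\zeta$ in (1), and removing it from the first term, is thus already known for constant hyperparameters. The closest work to ours is Luo et al. (2025). They use weak convexity to reduce the optimization term from $LD/T$ to $(\rho+L/K)D/T$. Their learning rate is constant, and their noise and drift terms retain the dependence on $L$. We improve those terms, which dominate for large $T$, and Theorem 4 shows that no analysis of constant hyperparameters could do so.

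A second line of work tunes hyperparameters automatically. FATHOM and FedHyper (Wang et al., 2024) build on hypergradient descent (Baydin et al., 2018). Wang et al. (2026) obtain AdaGrad-type federated rates, and Zhao et al. (2026) match tuned SGD up to logarithms without knowing the problem parameters. These guarantees aim to recover the classical rate with less tuning. We assume that bounds on the parameters are known, as the theorem of Kan (2022) does, and ask for the best rate that any rule can reach.

On a single machine, Allen-Zhu (2018) obtained a noise term proportional to $\rho$, up to logarithms, by recursively adding regularizers to the objective. Davis and Drusvyatskiy (2019) bound the gradient of a Moreau envelope for weakly convex problems, and Yuan and Li (2022) do so for federated proximal methods. We bound the gradient of $f$ itself, with client drift and without regularizers. The FedAvg lower bounds of Glasgow et al. (2022) and Patel et al. (2026) concern function values of convex problems.

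Several of our tools come from earlier work. Lemma 2 is a discrete version of the regularization estimate for gradient flows (Brézis, 1973; Muratori and Savaré, 2020, Theorem 3.5). Our geometric sequence of time scales plays the role of Allen-Zhu's sequence of regularizers. Halving schedules for the last iterate appear in Jain et al. (2019), and random stopping in Ghadimi and Lan (2013). We bound the spread of the clients through near-nonexpansiveness, following Woodworth et al. (2020) and Luo et al. (2025). Our lower bounds put the noise in fresh orthogonal directions, as Drori and Shamir (2020) do for SGD.

## 3 Methodology

### 3.1 Problem Definition

We seek an approximately stationary point of

$$
f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^d,\quad m\ge2,
$$

starting from $x_1$ with $f(x_1)-\inf f\le D$.

**Assumption 1 (Stochastic gradients).** A call to client $i$ at $x$ returns a vector with mean $\nabla f_i(x)$ and variance at most $\sigma^2$. Different calls use independent randomness.

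The assumptions that define $L$, $\rho$ and $\zeta$ are stated in Section 4.1. They are in force throughout.

### 3.2 Federated Optimization with Varying Hyperparameters

**Federated Averaging.** In round $t$, every client starts at $x_t$ and takes $K_t$ SGD steps with learning rate $\eta_t$. Each step averages $B_t$ calls. The server sets $x_{t+1}$ to the mean of the client models. We call $\gamma_t=\eta_tK_t$ the *duration* of the round.

**Budgets.** For positive integers $T,N,B$, a *$(T,N,B)$-schedule* is a sequence $(\eta_t,K_t,B_t)_{t\le T}$, with $K_t$ and $B_t$ positive integers, such that

$$
0\le\eta_t\le 1/L,\qquad B_t\le B,\qquad \sum_{t=1}^TK_tB_t\le NT .
$$

Thus $N$ bounds the average number of calls per client and round, and $B$ is the largest permitted batch. The setting of (1) is $B=1$ and $N=\overline K$. The condition $\eta_t\le1/L$ is also imposed there. A schedule is *constant* if all $T$ triples coincide.

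### 3.3 Our Method: BALLAST

BALLAST keeps FedAvg close to exact gradient descent over blocks of rounds. It rests on two estimates, both proved in Appendix A.

#### 3.3.1 The Error of One Round

For a round with hyperparameters $(\eta,K,b)$ and duration $\gamma=\eta K$, define the *error rate*

$$
\delta(\eta,K,b)=\frac{\eta\sigma^2}{mb}+2\cdot\mathbf 1_{K>1}\,\gamma\min\{1,L\gamma\}\Big(\zeta+\frac{\sigma}{\sqrt{Kb}}\Big)^2.\tag{3}
$$

It is continuous and nondecreasing in $\eta$, and it vanishes at $\eta=0$.

**Lemma 1.** Fix $x,y$ and $\eta\le1/L$. Let $x^+$ be the result of this round started at $x$. Let $y^+$ be the result of $K$ exact gradient steps on $f$, of size $\eta$, started at $y$. Then

$$
\mathbb E\|x^+-y^+\|^2\le e^{2\rho\gamma}\big(\|x-y\|^2+\gamma\,\delta(\eta,K,b)\big).
$$

Errors are amplified at rate $\rho$, so a block may have duration of order $1/\rho$.

#### 3.3.2 Turning Distance into Gradient Norm

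By smoothness alone, a position error $e$ can cost $Le$ in gradient norm. Descending for a further duration $r$ reduces this cost to about $e/r$.

**Lemma 2.** Let $y_{k+1}=y_k-\eta_k\nabla f(y_k)$ for $0\le k<n$, where $0<\eta_k\le1/L$. Put $r=\sum_k\eta_k$ and suppose $\rho r\le1/8$. For every $z$,

$$
\tfrac23\,r\,\|\nabla f(y_n)\|^2\le 2\big(f(z)-f(y_n)\big)+\frac{8}{7r}\|y_0-z\|^2,\tag{4}
$$

$$
(1-4\rho r)\,\|\nabla f(y_n)\|^2\le\|\nabla f(z)\|^2+\frac{\|y_0-z\|^2}{r^2}.\tag{5}
$$

#### 3.3.3 Plateau and Cooldown

The method begins with a *plateau* of long blocks, which makes progress through (4). It ends with a *cooldown* in which the block durations halve until they are at most $1/L$. By (5), each cooldown block absorbs the error of the block before it.

The hyperparameters are suggested by a *proposal rule*, which may be any function of the past. The hypergradient updates of FATHOM, with a common number of local steps, are one example. BALLAST only ever lowers the proposed learning rate.

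> **Algorithm 1: BALLAST**
>
> **Input:** $x_1$; numbers $r,\theta>0$; integers $M,J\ge1$; a proposal rule.
>
> 1. Draw $\nu$ uniformly from $\{1,\dots,M\}$, independently of everything else. The rule does not see $\nu$ before block $\nu$ ends.
> 2. Set $(r_j,\theta_j)=(r,\theta)$ for $j\le\nu$, and $(r_{\nu+j},\theta_{\nu+j})=(2^{-j}r,\ \theta/J)$ for $1\le j\le J$.
> 3. For each block $j=1,\dots,\nu+J$, set $\Gamma=0$ and repeat the following until $\Gamma=r_j$.
>    - Obtain a proposal $(\hat\eta_t,K_t,B_t)$ with $\hat\eta_t>0$.
>    - Take the largest $\eta_t\le\min\{\hat\eta_t,\ 1/L,\ (r_j-\Gamma)/K_t\}$ such that $\delta(\eta_t,K_t,B_t)\le\theta_jr_j$.
>    - Run one FedAvg round and add $\eta_tK_t$ to $\Gamma$.
>
> **Output:** the last server model $x_{\rm out}$.

#### 3.3.4 Client Sampling

Suppose each round averages a fresh uniformly random set of $m'$ clients, drawn after the hyperparameters are chosen. Then we add

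$$
\frac{m-m'}{m'(m-1)}\,\gamma\Big(\zeta+\frac{\sigma}{\sqrt{Kb}}\Big)^2
$$

to (3). With this change, Lemma 1 and Theorem 1 hold as stated. Our other results, like (1), concern full participation.

## 4 Theoretical Convergence

### 4.1 Assumptions

**Assumption 2 (Curvature).** Each $\nabla f_i$ is $L$-Lipschitz. We write $\rho\in[0,L]$ for any number such that every $f_i+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 3 (Bounded dissimilarity).** For all $x$, $\ \frac1m\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

If client gradients are bounded by $G$, Assumption 3 holds with $\zeta=G$. We need neither bounded gradients nor convexity in the hyperparameters, both of which Kan (2022) assumes.

### 4.2 Convergence Results

**Theorem 1 (Any online rule).** Let Assumptions 1–3 hold, with $\rho r\le1/8$ and $Lr\le2^J$. For every proposal rule under which all blocks end almost surely,

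$$
\mathbb E\|\nabla f(x_{\rm out})\|^2\le\frac{12D}{Mr}+60\,\theta .
$$

To count rounds, fix a target $\epsilon>0$ and put $s=\zeta+\sigma/\sqrt N$. Define

$$
\mathcal T(\mu)=\frac D{\epsilon^2}\left[\mu+\frac LN+\frac{\mu\sigma^2}{mN\epsilon^2}+\min\left\{L+\frac{\mu\sigma^2}{mB\epsilon^2},\ \ \frac{\sqrt{\mu L}\,s}{\epsilon},\ \ \frac{\mu s^2}{\epsilon^2}\right\}\right].\tag{6}
$$

The entries of the minimum correspond to one local step per round, to several local steps of total duration below $1/L$, and to longer rounds. Also put

$$
\hat\rho=\max\{\rho,\ \epsilon^2/D\},\qquad J=\lceil\log_2(2L/\hat\rho)\rceil .
$$

**Theorem 2 (Round complexity).** There is a universal constant $C$ with the following property. Let Assumptions 1–3 hold, let $\epsilon^2\le LD$, and let

$$
T\ge C\Big(1+\frac{\epsilon^2J^2}{\hat\rho D}\Big)\mathcal T(\hat\rho).
$$

Then BALLAST, with an explicit proposal rule, yields a $(T,N,B)$-schedule for which $\mathbb E\|\nabla f(x_{T+1})\|^2\le\epsilon^2$.

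**Corollary 2.1.** Let $\rho>0$, $B=1$ and $N=\overline K$. There is a universal constant $C'$ such that BALLAST attains $\mathbb E\|\nabla f(x_{T+1})\|^2\le C'\mathcal R_T$ whenever $T$ is large enough that $C'\mathcal R_T\le\rho D/\lceil\log_2(2L/\rho)\rceil^2$.

The proofs are in Appendix B.

**Remark 1.** The accuracy in Theorem 1 does not depend on the proposal rule, but the cost does. Suppose a rule's accepted durations are at least a constant fraction of those used in Theorem 2, except in the last round of each block. Then it needs the same number of rounds up to a constant. We make no claim about FATHOM without the safeguard.

### 4.3 Matching Lower Bounds

In the next two theorems, $c>0$ is a universal constant and

$$
\epsilon\le10^{-3}\min\{s,\sqrt{LD}\}.\tag{7}
$$

The dimension of the instances may depend on $m$, $N$ and $T$. Their noise is additive and is drawn in advance for each call, so all schedules run on one probability space.

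**Theorem 3 (All schedules).** Let $\rho\in[0,L]$ and $T<c\,\mathcal T(\hat\rho)$. There is an instance satisfying Assumptions 1–3, with initial gap at most $D$, such that with probability at least $0.99$,

$$
\min_{t\le T+1}\|\nabla f(x_t)\|^2\ge2\epsilon^2\quad\text{simultaneously for all }(T,N,B)\text{-schedules}.
$$

**Theorem 4 (Constant schedules).** Let $T<c\,\mathcal T(L)$. There is an instance with convex clients, hence admissible for every $\rho$, on which the same conclusion holds for all constant $(T,N,B)$-schedules.

The proofs are in Appendix C.

**Remark 2.** Suppose (7) holds and $\epsilon^2\le\rho D/J^2$. For $\rho,s>0$, this is true for all small $\epsilon$. By Theorems 2 and 3, the optimal number of rounds over all ways of setting the three hyperparameters is then $\Theta(\mathcal T(\rho))$, with no logarithmic gap. By Theorem 4, constants need $\Omega(\mathcal T(L))$ rounds. Under (7) alone, Theorems 2 and 3 differ by a factor $O(J^2)$.

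## 5 Evaluation of the Bounds

We report no experiments, and instead evaluate (6) in a few regimes. For fixed $\rho>0$, scheduling does not change the exponents of $T$ in (1). It reduces the number of rounds by a factor $L/\rho$ in the noise term and by at least $\sqrt{L/\rho}$ in the drift term. Theorem 3 shows that no more is possible, and in particular that there is no gain beyond a constant when $\rho=L$.

When $\rho$ shrinks with the target, the exponents change too. Table 1 takes $L=D=\sigma=1$, fixed $m$ and $\rho=\epsilon$.

| Regime | Constant hyperparameters | Best schedule |
|---|---|---|
| $\zeta=1$, $B=1$, $N$ fixed | $\Omega(\epsilon^{-4})$ | $\Theta(\epsilon^{-3})$ |
| $\zeta=1$, $B=1$, $N\ge\epsilon^{-2}$ | $\Omega(\epsilon^{-3})$ | $\Theta(\epsilon^{-5/2})$ |
| $\zeta=\epsilon^{3/4}$, $B=N\ge\epsilon^{-2}$ | $\Omega(\epsilon^{-2})$ | $\Theta(\epsilon^{-3/2})$ |

*Table 1: Worst-case number of rounds as $\epsilon\to0$.*

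The last row permits large batches, so its lower bound for constants also covers minibatch SGD.

## 6 Conclusion and Future Work

We determined the worst-case round complexity of FedAvg when its learning rate, local steps and batch size may all vary. The advantage over constant values is governed by the ratio of upper to lower curvature, and a plateau followed by a cooldown attains it.

Our safeguard uses bounds on the problem parameters, including $\rho$. Learning $\rho$ from hypergradients within one run is a natural next step. Our lower bounds concern FedAvg with $\eta_t\le1/L$, and do not address longer steps, server momentum or control variates.

## Appendix A: Proofs for Section 3

Let $h$ be $f$ or one of the $f_i$, and put $\Lambda=L+\rho\le2L$. The function $h+\frac\rho2\|\cdot\|^2$ is convex and $\Lambda$-smooth. Write $p=\nabla h(x)-\nabla h(y)+\rho(x-y)$. The standard inequalities for such functions (Nesterov, 2018, Theorem 2.1.5) give

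$$
h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle-\frac\rho2\|x-y\|^2+\frac{\|p\|^2}{2\Lambda},
\qquad
\langle p,x-y\rangle\ge\frac{\|p\|^2}{\Lambda}.\tag{8}
$$

For $\eta\le1/L$, put $q=1+\rho\eta$, so that $\eta\Lambda\le q$. The images of $x$ and $y$ under $\mathrm{id}-\eta\nabla h$ differ by $q(x-y)-\eta p$. Expanding its square and using (8) shows that

$$
\mathrm{id}-\eta\nabla h\ \text{ is $q$-Lipschitz.}\tag{9}
$$

### A.1 Proof of Lemma 1

Replacing $\sigma^2$ by $\sigma^2/b$, we may take $b=1$. Put

$$
s'=\zeta+\sigma/\sqrt K,\qquad S_i=\mathrm{id}-\eta\nabla f_i,\qquad S=\mathrm{id}-\eta\nabla f,\qquad \Delta_i=\nabla f_i-\nabla f.
$$

Then $S=S_i+\eta\Delta_i=\frac1m\sum_iS_i$. The local iterates satisfy $x_0^i=x$ and $x^i_{k+1}=S_ix^i_k-\eta\xi^i_k$, where $\xi_k^i$ is the gradient noise. Let $\bar x_k$ be their mean and $y_k=S^ky$. Define

$$
\Xi_k=\frac1m\sum_i\mathbb E\|x^i_k-\bar x_k\|^2,\qquad E_k=\mathbb E\|\bar x_k-y_k\|^2 .
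$$

*Step 1: the spread of the clients.* Let $w_k=S^kx$ and $Q_k=\frac1m\sum_i\mathbb E\|x^i_k-w_k\|^2$. We have

$$
x^i_{k+1}-w_{k+1}=S_ix^i_k-S_iw_k-\eta\Delta_i(w_k)-\eta\xi_k^i .
$$

By (9) and Minkowski's inequality, $Q_{k+1}\le(q\sqrt{Q_k}+\eta\zeta)^2+\eta^2\sigma^2$. Induction from $Q_0=0$ gives $\sqrt{Q_k}\le q^k\eta(k\zeta+\sqrt k\,\sigma)$. Since $\Xi_k\le Q_k$,

$$
\Xi_0=0,\qquad\sqrt{\Xi_k}\le q^k\gamma s'\quad(k\le K).\tag{10}
$$

*Step 2: a bound for short rounds.* Put $e_i=x^i_k-y_k$ and $p_i=\nabla f_i(x^i_k)-\nabla f_i(y_k)+\rho e_i$. Bars denote means over $i$. Let $P=\frac1m\sum_i\|p_i\|^2$ and $X=\frac1m\sum_i\|e_i-\bar e\|^2$, so that $\mathbb EX=\Xi_k$. By (8) and Cauchy–Schwarz,

$$
\langle\bar p,\bar e\rangle=\frac1m\sum_i\langle p_i,e_i\rangle-\frac1m\sum_i\langle p_i,e_i-\bar e\rangle\ge\frac P\Lambda-\sqrt{PX}\ge\frac P{2\Lambda}-\frac{\Lambda X}2 .
$$

Using $\|\bar p\|^2\le P$ and $\eta\Lambda\le q$, we get $\|q\bar e-\eta\bar p\|^2\le q^2\|\bar e\|^2+q\eta\Lambda X$. Since $\bar x_{k+1}-y_{k+1}=q\bar e-\eta\bar p-\eta\bar\xi_k$,

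$$
E_{k+1}\le q^2E_k+2qL\eta\,\Xi_k+\eta^2\sigma^2/m .
$$

Divide by $q^{2k+2}$, sum over $k$ and use (10):

$$
q^{-2K}E_K\le\|x-y\|^2+2\cdot\mathbf 1_{K>1}L\gamma^3s'^2+\gamma\eta\sigma^2/m.\tag{11}
$$

*Step 3: a bound for long rounds.* Let $W_k=\frac1m\sum_i\mathbb E\|x_k^i-y_k\|^2\ge E_k$, and put $d_i=S_ix^i_k-y_{k+1}$. Then $d_i+\eta\Delta_i(y_k)=S_ix^i_k-S_iy_k$, so (9) gives

$$
\|d_i\|^2\le q^2\|x^i_k-y_k\|^2-2\eta\langle d_i,\Delta_i(y_k)\rangle .
$$

The vectors $\Delta_i(y_k)$ are deterministic and sum to zero. Hence

$$
\frac1m\sum_i\mathbb E\langle d_i,\Delta_i(y_k)\rangle=\frac1m\sum_i\mathbb E\langle x^i_{k+1}-\bar x_{k+1},\Delta_i(y_k)\rangle\ge-\zeta\sqrt{\Xi_{k+1}} .
$$

It follows that $W_{k+1}\le q^2W_k+2\eta\zeta q^{k+1}\gamma s'+\eta^2\sigma^2$. Summing as before,

$$
q^{-2K}E_K\le\|x-y\|^2+2\gamma^2\zeta s'+\gamma^2\sigma^2/K\le\|x-y\|^2+2\gamma^2s'^2.\tag{12}
$$

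Since $q^K\le e^{\rho\gamma}$, the better of (11) and (12) proves the lemma.

For client sampling, imagine that all clients compute and that the sample is drawn afterwards. The variance formula for sampling without replacement gives

$$
\mathbb E\|x^+-y_K\|^2=E_K+\frac{m-m'}{m'(m-1)}\,\Xi_K,
$$

and (10) yields the extra term in Section 3.3.4. ∎

### A.2 Proof of Lemma 2

Write $g_k=\nabla f(y_k)$, $q_k=1+\rho\eta_k$, $F_k=f(y_k)-f(z)$ and $d_k=\|y_k-z\|^2$. Applying (9) with step $\eta_k$ to $y_k$ and $y_{k+1}$ gives $\|g_{k+1}\|\le q_k\|g_k\|$.

Apply (8) with $x=y_k$ and $y=y_{k+1}$. Here $p=q_kg_k-g_{k+1}$, and $1/\Lambda\ge\eta_k/q_k$. The inner products cancel, leaving

$$
F_k-F_{k+1}\ge\frac{\eta_k}2\|g_k\|^2+\frac{\eta_k}{2q_k}\|g_{k+1}\|^2\ge\frac{\eta_k}{q_k^2}\|g_{k+1}\|^2.\tag{13}
$$

Also by (8), $\langle g_k,y_k-z\rangle\ge F_k-\frac\rho2d_k$. Together with the first inequality of (13), this gives

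$$
d_{k+1}\le q_kd_k-2\eta_kF_k+\eta_k^2\|g_k\|^2\le q_kd_k-2\eta_kF_{k+1}-\frac{\eta_k^2}{q_k}\|g_{k+1}\|^2.\tag{14}
$$

Define $\pi_k=\prod_{j<k}q_j^{-1}$, $a_k=\eta_k\pi_{k+1}$ and $A_k=\sum_{j<k}a_j$. Multiply (14) by $\pi_{k+1}$, multiply (13) by $2A_k$, and combine:

$$
\pi_{k+1}d_{k+1}+2A_{k+1}F_{k+1}\le\pi_kd_k+2A_kF_k-(2A_k+a_k)\frac{\eta_k}{q_k^2}\|g_{k+1}\|^2 .
$$

We have $\|g_{k+1}\|/q_k\ge\pi_n\|g_n\|$, $\ \eta_k\ge a_k$, and $\sum_k(2A_k+a_k)a_k=A_n^2$. Writing $\pi=\pi_n$ and $A=A_n$, summation gives

$$
\pi^2A^2\|g_n\|^2+2AF_n+\pi d_n\le d_0.\tag{15}
$$

Moreover $\pi\ge1-\rho r\ge7/8$ and $A\ge\pi r$. Since $\rho a_k=\pi_k-\pi_{k+1}$, we also have $\rho A=1-\pi$.

To obtain (4), drop $\pi d_n$ from (15), divide by $A$ and use $(7/8)^3\ge2/3$.

For (5), inequality (8) gives $F_n\ge-\|\nabla f(z)\|\sqrt{d_n}-\frac\rho2d_n$. Therefore

$$
2AF_n+\pi d_n\ge-2A\|\nabla f(z)\|\sqrt{d_n}+(2\pi-1)d_n\ge-\frac{A^2\|\nabla f(z)\|^2}{2\pi-1}.
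$$

Substituting in (15),

$$
\|g_n\|^2\le\frac{\|\nabla f(z)\|^2}{\pi^2(2\pi-1)}+\frac{d_0}{\pi^4r^2}.
$$

Both $\pi^2(2\pi-1)$ and $\pi^4$ are at least $1-4\rho r$. ∎

## Appendix B: Proofs for Section 4.2

### B.1 Proof of Theorem 1

Let $X_j$ be the server model after block $j$. Let $Z_j$ be the result of exact gradient descent on $f$, started at $X_{j-1}$, with the step sizes actually used in block $j$. Put $X_0=Z_0=x_1$.

*Tracking within a block.* Condition on $\nu$ and on the history before block $j$. At the start of round $t$ of this block, let $\Gamma_t$ be the elapsed duration and $y_t$ the exact iterate. Define

$$
U_t=e^{-2\rho\Gamma_t}\|x_t-y_t\|^2+\theta_jr_j(r_j-\Gamma_t),
$$

and freeze $U_t$ when the block ends. The hyperparameters of a round are fixed before its noise is drawn, and their error rate is at most $\theta_jr_j$. By Lemma 1, $U_t$ is a nonnegative supermartingale with initial value $\theta_jr_j^2$. Fatou's lemma and $e^{1/4}\le4/3$ give, under this conditioning,

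$$
\mathbb E\|X_j-Z_j\|^2\le\tfrac43\,\theta_jr_j^2.\tag{16}
$$

*The plateau.* The rule does not see $\nu$. We may therefore generate all $M$ plateau blocks independently of $\nu$ and keep the first $\nu$ of them. Lemma 2 holds for every step sequence, so it applies on each sample path. Use (4) in block $j$ with $z=Z_{j-1}$ and sum:

$$
\tfrac23\,r\sum_{j=1}^M\|\nabla f(Z_j)\|^2\le2D+\frac8{7r}\sum_{j=0}^{M-1}\|X_j-Z_j\|^2 .
$$

By (16) and the uniformity of $\nu$,

$$
\mathbb E\|\nabla f(Z_\nu)\|^2\le\frac{3D}{Mr}+3\theta .
$$

*The cooldown.* Use (5) in block $\nu+j$ with $z=Z_{\nu+j-1}$, for $j=1,\dots,J$. We have

$$
\prod_{j=1}^J(1-4\rho r2^{-j})\ge1-4\rho r\ge\tfrac12,
$$

and each block is half as long as the one before it. Hence

$$
\|\nabla f(Z_{\nu+J})\|^2\le2\|\nabla f(Z_\nu)\|^2+8\sum_{j=0}^{J-1}\frac{\|X_{\nu+j}-Z_{\nu+j}\|^2}{r_{\nu+j}^2}.
$$

By (16), the sum has expectation at most $\frac43\big(\theta+(J-1)\theta/J\big)\le\frac83\theta$. Thus

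$$
\mathbb E\|\nabla f(Z_{\nu+J})\|^2\le\frac{6D}{Mr}+28\theta .
$$

Finally,

$$
\|\nabla f(x_{\rm out})\|^2\le2\|\nabla f(Z_{\nu+J})\|^2+2L^2\|X_{\nu+J}-Z_{\nu+J}\|^2 .
$$

Since $Lr_{\nu+J}\le1$, the last term has expectation at most $\frac83\theta$. The theorem follows. ∎

### B.2 Proof of Theorem 2

Take

$$
r=\frac1{8\hat\rho},\qquad M=\Big\lceil\frac{192\hat\rho D}{\epsilon^2}\Big\rceil,\qquad\theta=\frac{\epsilon^2}{120}.
$$

Theorem 1 applies and gives the bound $\epsilon^2$. We split block $j$ into $R_j$ rounds of equal duration, using whichever of the following options needs fewer rounds.

*Option 1.* Set $(K_t,B_t)=(N,1)$ and $\hat\eta_t=r_j/(R_jN)$, where

$$
R_j=\left\lceil\max\left\{\frac{Lr_j}N,\ \frac{2\sigma^2}{mN\theta_j},\ \min\Big\{2s\sqrt{\frac{Lr_j}{\theta_j}},\ \frac{4s^2}{\theta_j}\Big\}\right\}\right\rceil .
$$

Then $\hat\eta_t\le1/L$, and each term of (3) is at most $\theta_jr_j/2$.

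*Option 2.* Set $(K_t,B_t)=(1,\min\{B,N\})$ and $\hat\eta_t=r_j/R_j$, where

$$
R_j=\left\lceil\max\left\{Lr_j,\ \frac{\sigma^2}{m\min\{B,N\}\,\theta_j}\right\}\right\rceil .
$$

Again $\hat\eta_t\le1/L$ and $\delta\le\theta_jr_j$.

In both options the proposals are accepted unchanged, and each round makes at most $N$ calls per client. Since $1/\min\{B,N\}\le1/B+1/N$, comparison with (6) shows that a plateau block takes

$$
O\Big(\frac{\epsilon^2}{\hat\rho D}\,\mathcal T(\hat\rho)\Big)
$$

rounds. A cooldown block takes at most $J$ times as many, because $r_j\le r$ and $\theta_j=\theta/J$. There are at most $M\le193\hat\rho D/\epsilon^2$ plateau blocks and $J$ cooldown blocks. This gives the stated total. Append rounds with $\eta_t=0$ and $K_t=B_t=1$ to reach exactly $T$. ∎

### B.3 Proof of Corollary 2.1

Set $\epsilon^2=C'\mathcal R_T$ with $C'\ge1$. The hypothesis gives $\hat\rho=\rho$ and $\epsilon^2J^2\le\rho D$. Bound the minimum in (6) by its middle entry. Comparing each resulting term with the corresponding term of $\mathcal R_T$ gives

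$$
\mathcal T(\rho)\le T\big(C'^{-1}+C'^{-2}+2C'^{-3/2}\big)\le4T/C'.
$$

Theorem 2 applies once $C'\ge8C$. ∎

## Appendix C: Proofs for Section 4.3

The hard objective is a gentle slope along one coordinate, interrupted by *gates*. Inside a gate, a client that is far from the axis is pushed backwards. Noise and heterogeneity both move clients away from the axis, which limits the progress of every round.

### C.1 The Hard Function

Let $H(a)=\max_{0\le p\le2}(pa-p^2/2)$, so that $H'(a)=\min\{2,\max\{0,a\}\}$.

Fix an integer $n\ge1$. Define $w$ by $w(0)=-4$ and by its derivative:

- Outside $(0,6n-6)$, set $w'=1$.
- On $[6j,6j+6]$, for $0\le j\le n-2$, let $w'$ interpolate linearly the values $1,1,-1,-1,1$ at the points $6j,\ 6j+1,\ 6j+3,\ 6j+4,\ 6j+6$.

Then $|w'|\le1$, $w'$ is 1-Lipschitz, and $w\le-5/2$ on $(-\infty,6n-5]$. On each gate $[6j,6j+1]$, $0\le j<n$, we have $w'=1$ and $w\ge-4$.

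For a scalar $u$ and a vector $v$, put

$$
\Phi(u,v)=-u+H(\psi),\qquad\psi=\sqrt{1+\|v\|^2}+w(u).
$$

Its derivatives are

$$
\partial_u\Phi=-1+H'(\psi)w'(u),\qquad\nabla_v\Phi=\lambda v,\qquad\lambda=\frac{H'(\psi)}{\sqrt{1+\|v\|^2}}\in[0,2].
$$

**Lemma 3.**

1. $\nabla\Phi$ is 4-Lipschitz and $\Phi+u^2$ is convex. If $n=1$, then $\Phi$ is convex.
2. $\Phi(0,0)-\inf\Phi\le6n$.
3. $\|\nabla\Phi\|^2\ge2/9$ whenever $u\le6n-5$.
4. Everywhere, $|\partial_u\Phi|\le3$. In a gate, $\partial_u\Phi\ge-1$, and $\partial_u\Phi=1$ if also $\|v\|\ge6$.

*Proof.* (1) The function $H'$ is 1-Lipschitz and bounded by 2. The map $\nabla\psi$ is 1-Lipschitz and bounded by $\sqrt2$. So $H'(\psi)\nabla\psi$ is 4-Lipschitz. For each $p\in[0,2]$, the function $p\psi+u^2$ is convex, so $\Phi+u^2$ is a maximum of convex functions. If $n=1$, then $w$ is affine and $p\psi$ is itself convex.

(2) We have $\Phi(0,0)=0$. For $u\le6n-6$, use $H\ge0$. For larger $u$, use $H(a)\ge a-\frac12$ and $\psi\ge u-6n+3$.

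(3) If $H'(\psi)\le1/2$, then $|\partial_u\Phi|\ge1/2$. Otherwise $\psi>1/2$, so $\sqrt{1+\|v\|^2}>3$ and $\|\nabla_v\Phi\|^2\ge\frac14\cdot\frac89$.

(4) The first two claims follow from the formula for $\partial_u\Phi$. In a gate with $\|v\|\ge6$ we have $\psi\ge2$, so $H'(\psi)=2$. ∎

### C.2 The Federated Instance

Let $c_0=10^{-3}$. For a parameter $0<\mu\le c_0L$, set

$$
E=\frac{9\epsilon^2}\mu,\qquad\ell=\min\Big\{c_0L,\ \frac{s^2}{2500E}\Big\}.
$$

By (7), $\mu\le\ell$. Write a point as $x=(\sqrt{E/\mu}\,u,\ \sqrt{E/\ell}\,v)$. Define $f(x)=E\,\Phi(u,v)$ and $x_1=0$. By Lemma 3:

- $\nabla f$ is $4\ell$-Lipschitz, and $4\ell\le L$;
- $f+\mu\|x\|^2$ is convex, and $f$ is convex if $n=1$;
- the initial gap is at most $54n\epsilon^2/\mu$;
- $\|\nabla f\|^2\ge\frac29\mu E=2\epsilon^2$ whenever $u\le6n-5$.

Let $v$ have $2+50(mNT)^2$ coordinates. In its first two coordinates choose unit vectors $b_1,\dots,b_m$ with sum zero, and set

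$$
f_i(x)=f(x)+\zeta\langle b_i,x\rangle .
$$

Each call returns $\nabla f_i(x)\pm\sigma e$. The sign is uniform, and $e$ is a uniformly random basis vector among the remaining coordinates of $v$. Assumptions 1 and 3 hold.

Draw $NT$ noise vectors per client in advance. By a union bound, with probability at least $0.99$ they all occupy different coordinates. **We work on this event from now on. The rest of the argument is deterministic and applies to every $(T,N,B)$-schedule.**

### C.3 The Dynamics

Put $(\tilde\zeta,\tilde\sigma,\tilde s)=(\zeta,\sigma,s)/\sqrt{\ell E}$, and note that $\tilde s\ge50$. In round $t$, write $a=\eta_t\ell\le c_0$. A local step of client $i$ is

$$
u\leftarrow u-\eta_t\mu\,\partial_u\Phi,\qquad v\leftarrow(1-a\lambda)v-a\tilde\zeta b_i-a\tilde\xi .
$$

Here $\|\tilde\xi\|^2=\tilde\sigma^2/B_t$, and $\tilde\xi$ is supported on coordinates not used before.

We claim that all clients always have the same $u$, and that

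$$
v^i=v^\circ-\alpha b_i+h^i
$$

with the following properties. The common vector $v^\circ$ is supported on noise coordinates from earlier rounds. The vector $h^i$ is supported on the coordinates drawn by client $i$ in the current round. The numbers $\alpha\ge0$ and $\beta=\|h^i\|^2$ do not depend on $i$.

Indeed, this form gives $\|v^i\|^2=\|v^\circ\|^2+\alpha^2+\beta$ for every $i$. All clients therefore have the same $\partial_u\Phi$ and $\lambda$, and a local step preserves the form. Averaging preserves it because $\sum_ib_i=0$.

Let $V=\|\frac1m\sum_iv^i\|^2=\|v^\circ\|^2+\beta/m$. A local step acts by

$$
\alpha\leftarrow(1-a\lambda)\alpha+a\tilde\zeta,\qquad
\beta\leftarrow(1-a\lambda)^2\beta+\frac{a^2\tilde\sigma^2}{B_t},\qquad
V\leftarrow(1-a\lambda)^2V+\frac{a^2\tilde\sigma^2}{mB_t}.\tag{17}
$$

Averaging resets $\alpha$ and $\beta$ to zero and leaves $u$ and $V$ unchanged.

Call a step *cold* if it starts with $\|v^i\|<6$, and *hot* otherwise. At the start of a cold step, $\alpha<6$, $\beta<36$ and $V<36$. Define

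$$
\eta_*(b)=\min\Big\{\frac1L,\ \frac{1000\,mbE}{\sigma^2}\Big\},\qquad\tau_*=\frac{68}{\ell\tilde s},
$$

with $\eta_*(b)=1/L$ if $\sigma=0$. Call a step of round $t$ *short* if $\eta_t\le\eta_*(B_t)$, and *long* otherwise. The *duration* of a set of steps is the sum of their learning rates.

**Lemma 4 (Crossing a gate).** Suppose $u$ exceeds $6n-5$ at some time. Then there are $n$ disjoint intervals of consecutive steps, each with the following property. The durations of its cold and hot steps satisfy

$$
\Gamma_{\rm cold}\ge\Gamma_{\rm hot}+\frac1{2\mu},\tag{18}
$$

and its short cold steps have duration at least $\Gamma_{\rm cold}/2$.

*Proof.* Number the steps consecutively across rounds, and let $u_k$ be the value of $u$ before step $k$. For gate $j$, let $k_1$ be the first index with $u_{k_1}>6j+1$. Let $k_0<k_1$ be the last index before it with $u_{k_0}\le6j$. All steps $k$ with $k_0<k<k_1$ start in gate $j$, so these intervals are disjoint for different gates.

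One step changes $u$ by at most $3c_0$. The interval therefore advances $u$ by at least $1/2$. By Lemma 3(4), it advances $u$ by at most $\mu(\Gamma_{\rm cold}-\Gamma_{\rm hot})$. This proves (18).

Now consider $\Psi=\min\{V,37\}$. By (17), every step has $V^+\ge(1-4a)V$, and so $\Psi^+\ge\Psi-148a$. A long step has $a^2\tilde\sigma^2/(mB_t)>1000a$. If it is also cold, then $V<36$ and $1000a\le1$ give

$$
\Psi^+\ge\Psi-148a+1000a .
$$

Let $\Gamma_{\rm long}$ be the duration of the long cold steps in the interval. Summing over the interval,

$$
1000\,\ell\,\Gamma_{\rm long}\le37+148\,\ell\,(\Gamma_{\rm cold}+\Gamma_{\rm hot})\le370\,\ell\,\Gamma_{\rm cold}.
$$

The last inequality uses $\Gamma_{\rm hot}\le\Gamma_{\rm cold}$ and $\ell\,\Gamma_{\rm cold}\ge1/2$, both from (18). Hence $\Gamma_{\rm long}\le\Gamma_{\rm cold}/2$. ∎

**Lemma 5 (Cold duration of a round).** The cold steps of round $t$ have duration at most $\eta_t+\tau_t$, where $\tau_t\ge0$ and $\sum_t\tau_t\le T\tau_*$. If $K_tB_t\le N$, then $\tau_t\le\tau_*$.

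*Proof.* Let $k$ be the number of steps of the round that precede its last cold step, and put $\tau_t=k\eta_t$. If there is no cold step, put $\tau_t=0$. Write $z_t=\ell\tau_t=ak$, and suppose $z_t>0$.

Unroll (17), using $1-a\lambda\ge1-2a$, $\ (1-a\lambda)^2\ge1-4a$ and $1-e^{-z}\ge\frac12\min\{z,1\}$. At the last cold step,

$$
6>\alpha\ge\frac{\tilde\zeta}2\big(1-(1-2a)^k\big)\ge\frac{\tilde\zeta}4\min\{z_t,1\},
$$

$$
36>\beta\ge\frac{a\tilde\sigma^2}{4B_t}\big(1-(1-4a)^k\big)\ge\frac{\tilde\sigma^2}{8K_tB_t}\,z_t\min\{z_t,1\}.
$$

If $\zeta\ge s/2$, the first line gives $\min\{z_t,1\}\le48/\tilde s<1$. So $z_t\le48/\tilde s$ in every round.

Otherwise $\tilde\sigma^2\ge N\tilde s^2/4$. Put $\omega=1152/\tilde s^2<1$ and $\omega_t=\omega K_tB_t/N$. The second line gives $z_t\min\{z_t,1\}\le\omega_t$, and so $z_t\le\sqrt{\omega_t}+\omega_t$. The mean of the $\omega_t$ is at most $\omega$. By concavity, the mean of the $z_t$ is at most $2\sqrt\omega\le68/\tilde s$. The same bound holds for an individual round with $K_tB_t\le N$. ∎

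Finally, define

$$
\gamma_*(\mu)=\min\{N\eta_*(1),\ \eta_*(B)+\tau_*\}.
$$

Substituting the values of $E$ and $\ell$,

$$
\frac1{\eta_*(b)}=\max\Big\{L,\ \frac{\mu\sigma^2}{9000\,mb\,\epsilon^2}\Big\},\qquad
\frac1{\tau_*}=\frac1{68}\min\Big\{\frac{\sqrt{c_0\mu L}\,s}{3\epsilon},\ \frac{\mu s^2}{450\,\epsilon^2}\Big\}.
$$

The first summand $\mu$ in (6) is at most the minimum in (6), because $\mu\le L$ and $s\ge\epsilon$. Hence, for a universal $c_1>0$,

$$
\frac D{\epsilon^2\gamma_*(\mu)}\ge c_1\mathcal T(\mu).\tag{19}
$$

We will also use that $\mathcal T$ is nondecreasing and that $\mathcal T(c_0\mu)\ge c_0\mathcal T(\mu)$.

### C.4 Proof of Theorem 3

Take

$$
\mu=\max\Big\{c_0\rho,\ \frac{54\epsilon^2}D\Big\},\qquad n=\Big\lfloor\frac{\mu D}{54\epsilon^2}\Big\rfloor\ge1 .
$$

By (7), $c_0\hat\rho\le\mu\le c_0L$. The initial gap is at most $D$. Either $n=1$ and the clients are convex, or $\mu=c_0\rho$ and $2\mu\le\rho$. So Assumption 2 holds.

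Suppose some schedule reaches a server model with $\|\nabla f\|^2<2\epsilon^2$. Then $u>6n-5$ there. By Lemma 4, the short cold steps of the run have duration at least

$$
\frac n{4\mu}\ge\frac D{432\,\epsilon^2}.
$$

We bound the same duration from above in two ways. A short step has $\eta_t\le B_t\eta_*(1)$, so the duration is at most $\sum_tK_tB_t\eta_*(1)\le TN\eta_*(1)$. A short step also has $\eta_t\le\eta_*(B)$, so Lemma 5 bounds the duration by $T(\eta_*(B)+\tau_*)$.

Thus $T\gamma_*(\mu)\ge D/(432\epsilon^2)$, and (19) gives $T\ge c_0c_1\mathcal T(\hat\rho)/432$. This contradicts the hypothesis for $c=c_0c_1/432$. ∎

### C.5 Proof of Theorem 4

Take $\mu=c_0L$ and $n=1$. Then $\ell=\mu$ and $\tilde s=s/(3\epsilon)$, so (7) gives $\mu\tau_*\le0.204$.

Append a noiseless coordinate $y$, started at $0$. Add to every client the convex function $\chi(y)$ with derivative

$$
\chi'(y)=\min\Big\{0,\ -2\epsilon+L\max\Big\{0,\ y-\frac D{8\epsilon}\Big\}\Big\}.
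$$

The clients are convex and $L$-smooth. The initial gap is at most $D/4+2\epsilon^2/L+54\epsilon^2/\mu\le D$. The dynamics of $(u,v)$ are unchanged.

Consider a constant schedule $(\eta,K,b)$, so that $Kb\le N$ and $b\le B$. Put $\gamma=\eta K$, and suppose a server model has $\|\nabla f\|^2<2\epsilon^2$. Then $y>D/(8\epsilon)$ there. Each round increases $y$ by at most $2\epsilon\gamma$, so

$$
T\gamma\ge\frac D{16\epsilon^2}.\tag{20}
$$

Also $u>1$ there, so Lemma 4 provides an interval that satisfies (18) and contains a short step. Hence $\eta\le\eta_*(b)$. This gives $\gamma\le N\eta_*(1)$ and $\eta\le\eta_*(B)$.

We claim that $\gamma\le2(\eta+\tau_*)$. If not, Lemma 5 shows that every complete round has more hot duration than cold duration. The interval contains at most two incomplete rounds, so

$$
\Gamma_{\rm cold}-\Gamma_{\rm hot}\le2(\eta+\tau_*)\le\frac{2(0.001+0.204)}\mu<\frac1{2\mu}.
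$$

This contradicts (18) and proves the claim.

It follows that $\gamma\le2\gamma_*(c_0L)$. By (19) and (20), $T\ge c_0c_1\mathcal T(L)/32$, which contradicts $T<c\,\mathcal T(L)$. ∎
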